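\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Computational Price of Strategyproofness:\\ Roommates with Many Needs in Large Rooms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hosseini, Narang and Roy showed that, under binary Leontief utilities, a welfare-maximizing matching of roommates and rooms can be chosen strategyproofly in exponential time. We ask whether incentives are also free in polynomial time. We consider $n$ agents and rooms of unbounded capacity, where each agent lists polynomially many needs, each to be met by some roommate. The optimum remains strategyproof, and we give a polynomial-time algorithm that obtains an $\widetilde\Omega(n^{-1/2})$ fraction of it. Our main result is that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time strategyproof mechanism guarantees an $n^{-1+\eps}$ fraction. This covers randomized mechanisms that are strategyproof in expectation only up to a constant factor. Both exponents are tight. When needs are met by $m$ items in logarithmic supply, the gap widens to $\Omega(1/\log m)$ against $m^{-1+\eps}$. For exact strategyproofness in expectation, the impossibility also holds with payments if each agent privately values being satisfied at $1$ or $2$. The question for two-person rooms remains open.
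\end{abstract}

\section{Introduction}

The roommates problem of Gale and Shapley \cite{GS} asks how to pair up agents who care about one another. Chan et al.\ \cite{Chan} added preferences over rooms. Hosseini, Narang and Roy \cite{HNR} then treated the room and the roommate as complements: under their \emph{binary Leontief} utilities, an agent is happy exactly when she approves of both. They proved that a mechanism without money can maximize the number of happy agents and still be strategyproof. They also observed that this extends to all $0/1$ utilities.

That mechanism solves an NP-hard problem. In polynomial time, their best strategyproof mechanism guarantees $1/3$ of the optimum. Their reduction to weighted set packing ignores incentives and now gives $2/3-\eps$ \cite{WYY}.

\paragraph{Incentives versus Computation.}
This difference raises a basic question. With $0/1$ utilities, strategyproofness costs nothing when we can optimize exactly. Does it cost anything when we can only approximate? Small counterexamples, the usual source of impossibility results without money, cannot answer this, because the exact optimum passes every such test. A proof has to use incentives and running time together. Emek and Shpiro \cite{ES} meet the same obstacle in barter exchange, and report that they know of no lower bound of this kind in mechanism design without money.

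\paragraph{Many Complementary Needs.}
An agent in \cite{HNR} has two complementary requirements, a room and a roommate. Leontief preferences make equal sense with more. A student joining a shared house may want one housemate who takes her courses, one who speaks her language and one who can drive. A student choosing a project may want some teammate for each skill she lacks. One person can meet several needs, but no need makes up for another. With two-person rooms this is the model of \cite{HNR}, since the only roommate must meet every need. We show that with large rooms and many needs, polynomial-time strategyproof mechanisms can do essentially no better than a trivial rule, unless $\mathrm{NP}=\mathrm{RP}$.

\subsection{Our Contribution}

We study two settings. In the first, $n$ agents are assigned to rooms of unbounded capacity, and needs are met by roommates. In the second, needs are met by $m$ items, such as tutors or shared facilities, each of which can serve $B$ agents. Each agent has at most $D$ needs. Table~\ref{tab:results} lists the results.

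\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Large rooms} & \textbf{Shared items}, $B\ge 2\log_2 m$\\
\midrule
Strategyproof, unbounded time & $1$ (\cite{HNR}; Prop.~\ref{prop:opt}) & $1$ (\cite{HNR}; Prop.~\ref{prop:opt})\\
Polynomial time, no incentives & $\widetilde\Omega(n^{-1/2})$ (Thm.~\ref{thm:roomalg}) & $\Omega(1/\log m)$ (Thm.~\ref{thm:itemalg})\\
Both: achievable & $1/n$ (Prop.~\ref{prop:trivial}) & $1/m$ (Prop.~\ref{prop:trivial})\\
Both: \textbf{impossible} & $n^{-1+\eps}$ (Cor.~\ref{cor:rooms}) & $m^{-1+\eps}$ (Thm.~\ref{thm:main})\\
\bottomrule
\end{tabular}
\caption{Fractions of the optimal welfare, for polynomially bounded $D$ and $B$. The last row holds for every $\eps\in(0,1)$ and assumes $\mathrm{NP}\ne\mathrm{RP}$.}
\label{tab:results}
\end{table}

\paragraph{Social Welfare.}
For large rooms we give a polynomial-time $\widetilde\Omega(n^{-1/2})$-approximation, where the tilde hides logarithms of $n$ and $D$ (Theorem~\ref{thm:roomalg}). The exponent is optimal unless $\mathrm{P}=\mathrm{NP}$. For shared items with $B\ge2\log_2 m$, a standard price-doubling algorithm obtains a $1/(4+3\ln D)$ fraction of the optimum (Theorem~\ref{thm:itemalg}).

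\paragraph{Strategyproof Mechanisms.}
Our main result is that, unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time strategyproof mechanisms cannot guarantee $n^{-1+\eps}$ for large rooms or $m^{-1+\eps}$ for shared items (Theorem~\ref{thm:main} and Corollary~\ref{cor:rooms}). Putting everybody in the most popular room already guarantees $1/n$. The result covers all randomized direct mechanisms, even if truthful reporting need only secure a fixed fraction of an agent's best expected utility. The same construction rules out mechanisms with payments that are strategyproof in expectation, once an agent's value for being happy can be either $1$ or $2$.

\paragraph{Computation and the Number of Needs.}
For shared items with $B\ge2\log_2 m$, price doubling becomes strategyproof when each agent's cheapest bundle is computed exactly. It then obtains $1/4$ of the optimum in time $O^*(2^D)$, where $O^*$ hides polynomial factors (Theorem~\ref{thm:fpt}). So logarithmically many needs cost only a constant factor. Under the randomized Exponential Time Hypothesis, the dependence on $D$ cannot be reduced to $2^{D^{o(1)}}$ (Corollary~\ref{cor:eth}).

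\subsection{Related Work}

Approximate mechanism design without money was put forward by Procaccia and Tennenholtz \cite{PT}. Problems whose optimum is strategyproof but NP-hard arise in multiple knapsack \cite{DG}, barter exchange \cite{ES} and roommate matching \cite{HNR}. Shah and Verma \cite{SV} give a Pareto-optimal, weakly group-strategyproof mechanism for Boolean valuations. Conitzer and Sandholm \cite{CS} construct settings in which an exactly optimal truthful mechanism is NP-hard to run and a non-truthful one avoids that computation. We know of no earlier gap between the polynomial-time approximation ratios of algorithms and of arbitrary strategyproof mechanisms without money, in a domain where the optimum is strategyproof.

With payments and richer valuations, such gaps are known for public projects \cite{PSS} and combinatorial auctions. Dobzinski \cite{Dob} introduced the method of proving hardness from the options available to a single agent. Dughmi and Vondr\'ak \cite{DuV} handled truthfulness in expectation, in the value-query model, by chaining incentive constraints along a hierarchy of hidden random sets. Our proof takes that chaining idea from them. Dobzinski and Vondr\'ak \cite{DoV} turned it into an $n^{-\gamma}$ bound for succinct submodular valuations, for some constant $\gamma>0$, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Under the same assumption, Daniely, Schapira and Shahaf \cite{DSS} proved an $m^{-1+\eps}$ bound for deterministic mechanisms and valuations given by circuits. For items with several copies, their bounds concern VCG-based mechanisms.

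These results do not imply ours: in our $0/1$ item domain, payments make every algorithm strategyproof (Remark~\ref{rem:money}). The new ingredient here is an encoding of hypergraph vertex cover by explicit lists of needs. It keeps utilities binary, tolerates any constant loss at each link of the chain, and gives the tight exponent for randomized mechanisms.

\section{Model}\label{sec:model}

There is a set $\N$ of $n$ agents. Agent $i$ has a nonempty list $\varphi_i$ of at most $D$ \emph{needs}. A need is a nonempty set, given explicitly. A set $S$ \emph{satisfies} $\varphi_i$ if it intersects every need in $\varphi_i$.

\paragraph{Roommates and Rooms.}
There is a set $\R$ of rooms. Agent $i$ approves the rooms in $R_i\subseteq\R$, and her needs are subsets of $\N\setminus\{i\}$. A matching $\mu$ assigns each agent to a room. Writing $S_i(\mu)$ for the set of $i$'s roommates, her Leontief utility is
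\[
u_i(\mu)=\min\Big\{\mathbf 1[\mu(i)\in R_i],\ \min_{T\in\varphi_i}\mathbf 1[T\cap S_i(\mu)\neq\varnothing]\Big\}.
\]
If every room holds exactly two agents, this is the binary Leontief model of \cite{HNR}. We consider \emph{large rooms}, which can hold any number of agents.

\paragraph{Shared Items.}
There are $m$ items, each with supply $B\ge1$, and needs are sets of items. An allocation $\mu$ gives each agent $i$ a bundle $S_i\subseteq[m]$, with each item in at most $B$ bundles. Here $u_i(\mu)=1$ if $S_i$ satisfies $\varphi_i$, and $u_i(\mu)=0$ otherwise.

\paragraph{Social Welfare.}
An agent with $u_i(\mu)=1$ is \emph{happy}. We write $\SW(\mu)=\sum_i u_i(\mu)$, and $\OPT$ for its maximum. A \emph{mechanism} $M$ maps the reported preferences to a possibly random outcome. It is $\alpha$-SW if its expected welfare is at least $\alpha\cdot\OPT$ on every truthful profile.

\begin{definition}[Strategyproofness]
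Let $0<\beta\le1$. A mechanism $M$ is $\beta$-strategyproof if, for every agent $i$ with true preferences $\theta_i$, every report $\theta_i'$ and all reports $\theta_{-i}$ of the others,
\[
\E\,u_i(M(\theta_i,\theta_{-i}))\ \ge\ \beta\cdot\E\,u_i(M(\theta_i',\theta_{-i})).
\]
It is strategyproof if this holds with $\beta=1$.
\end{definition}

\paragraph{Payments.}
Mechanisms use no money unless we say otherwise. In the variant with payments, agent $i$ also has a private value $v_i\in\{1,2\}$, and welfare is $\sum_i v_iu_i(\mu)$. Such a mechanism is strategyproof if truthful reporting always maximizes the expectation of $v_iu_i(\mu)$ minus the payment. An algorithm that ignores the values loses at most a further factor of $2$.

\medskip
Items in unit supply are a special case of large rooms.

\begin{observation}\label{obs:embed}
A mechanism for large rooms with $n+m$ agents yields a mechanism for $n$ agents and $m$ items with $B=1$. It has the same welfare guarantee and incentive property, with polynomial overhead.
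\end{observation}

\begin{proof}
Create a room $r_i$ for each agent $i$, and let her approve only this room. Turn each item into an agent who approves no room and has an arbitrary fixed need. Given a matching, let $S_i$ be the set of item-agents in $r_i$ if $i$ is in $r_i$, and let $S_i=\varnothing$ otherwise. These bundles are disjoint. Whatever needs $i$ has over the items, she is happy in the matching exactly when $S_i$ satisfies them. Conversely, an allocation gives a matching of at least the same welfare: put $i$ and $S_i$ in $r_i$, and put the unallocated item-agents anywhere.
\end{proof}

\section{Social Welfare Guarantees}\label{sec:sw}

This section establishes what polynomial-time algorithms achieve when incentives are ignored.

\subsection{Large Rooms}

\paragraph{Overview of Algorithm.}
Let $a$ be the largest number of agents who approve the same room. We assume $a\ge1$, since otherwise $\OPT=0$. Putting everybody in that room gives welfare $a$. When $a$ is small, we instead fill rooms one at a time, using few agents for each.

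Let $F$ be a set of unassigned agents, $r$ a room and $k\in[a]$ a target. Put $A=\{i\in F:r\in R_i\}$, and let $\varphi_i^+$ be $\varphi_i$ together with the set $\{i\}$. The linear program $\mathrm{LP}(F,r,k)$ minimizes $\sum_{j\in F}x_j$ over $x\in\mathbb R_{\ge0}^F$ and $y\in[0,1]^A$, subject to
\[
\sum_{i\in A}y_i\ge k,\qquad \sum_{j\in T\cap F}x_j\ge y_i\quad\text{for all } i\in A,\ T\in\varphi_i^+ .
\]
Let $\Lambda=1+\ln(n(D+1))$.

\begin{lemma}\label{lem:round}
From a solution of value $z$, one can find in polynomial time a set $S\subseteq F$ with $|S|\le 2\Lambda az/k$ such that placing $S$ in $r$ makes at least $k/2$ agents happy.
\end{lemma}

\begin{proof}
Let $I=\{i\in A:y_i\ge k/(2a)\}$. Since $|A|\le a$, the agents outside $I$ contribute at most $k/2$ to $\sum_i y_i$. Hence $|I|\ge k/2$. The vector $(2a/k)x$ is a fractional hitting set for the sets $T\cap F$ with $i\in I$ and $T\in\varphi_i^+$. For a family of $t$ sets, the greedy algorithm finds a hitting set of size at most $1+\ln t$ times the fractional optimum \cite{Lov}. Here $t\le n(D+1)$. The resulting set $S$ contains $I$ and satisfies the needs of each agent in $I$.
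\end{proof}

For each $k\in[a]$, the algorithm builds a matching as follows. Start with $F=\N$. While $\mathrm{LP}(F,r,k)$ is feasible for some unused room $r$, choose the unused room with the least LP value. Place the set from Lemma~\ref{lem:round} in it, and remove that set from $F$. At the end, place the remaining agents anywhere, which harms no happy agent. The algorithm returns the best of these $a$ matchings and the single-room matching.

\begin{theorem}\label{thm:roomalg}
For large rooms, this polynomial-time algorithm has welfare at least $\OPT/(H_n\sqrt{20\Lambda n})$, where $H_n$ is the $n$th harmonic number.
\end{theorem}

\begin{proof}
Fix an optimal matching $\mu^*$. Let $k_1\ge k_2\ge\cdots$ be the nonzero numbers of happy agents in its rooms. There are at most $n$ of them, so $\OPT\le H_n\max_q qk_q$. Choose a maximizing $q$ and put $k=k_q\le a$. Then $q$ rooms have at least $k$ happy agents each. At least $q/2$ of these rooms have at most $2n/q$ residents. Call those rooms \emph{good}.

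Consider the run with target $k$. A good room is \emph{intact} if it is unused and all its residents under $\mu^*$ are still in $F$. For an intact room, the indicator vectors of its residents and of its happy residents form an LP solution of value at most $2n/q$. So, while an intact room exists, the algorithm continues and picks a set with $|S|\le4\Lambda an/(kq)$. This spoils at most $|S|+1\le5\Lambda an/(kq)$ intact rooms.

There are therefore at least $kq^2/(10\Lambda an)$ iterations, and the run has welfare $g\ge(kq)^2/(20\Lambda an)$. Finally,
\[
\max\{a,g\}\ \ge\ \sqrt{ag}\ \ge\ \frac{kq}{\sqrt{20\Lambda n}}\ \ge\ \frac{\OPT}{H_n\sqrt{20\Lambda n}}.\qedhere
\]
\end{proof}

\subsection{Shared Items}\label{sec:doubling}

For items we use the multiplicative-price greedy method of Briest, Krysta and V\"ocking \cite{BKV}. A \emph{$\lambda$-cover routine} takes a list of needs and item prices. It returns a satisfying bundle whose price is at most $\lambda$ times the minimum. The weighted greedy algorithm is a polynomial-time routine with $\lambda=1+\ln D$ \cite{Chv}.

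\paragraph{Price Doubling.}
Every item starts at price $1$. Repeat the following while some agent is unserved and the sum of all prices is less than $2^B$.
\begin{enumerate}
\item Run the cover routine for each unserved agent.
\item Serve the agent whose bundle is cheapest, breaking ties by agent index.
\item Double the price of each item in her bundle.
\end{enumerate}
Agents who are never served receive the empty bundle.

\begin{theorem}\label{thm:itemalg}
If $B\ge2\log_2m$, then Price Doubling with a $\lambda$-cover routine is $\frac1{1+3\lambda}$-SW. In particular, there is a polynomial-time $\frac1{4+3\ln D}$-SW algorithm.
\end{theorem}

\begin{proof}
At the start of an iteration every price is less than $2^B$, so every item has been used fewer than $B$ times. The allocation is thus feasible.

Let $g$ be the number of agents served, and assume $g<\OPT$. Let $P_t$ be the sum of the prices after $t$ iterations. At that time, at least $\OPT-t$ agents who are happy in a fixed optimal allocation are unserved. Their optimal bundles have total price at most $BP_t$. The next bundle therefore costs at most $\lambda BP_t/(\OPT-t)$, and the sum of the prices rises by its cost. The loop ended because $P_g\ge2^B$, so
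\[
2^B\le P_g\le m\exp\Big(\frac{\lambda Bg}{\OPT-g}\Big).
\]
Since $m\le2^{B/2}$, we get $g/(\OPT-g)\ge(\ln2)/(2\lambda)\ge1/(3\lambda)$.
\end{proof}

\subsection{Computational Complexity}

The usual reduction for single-minded bidders \cite{LOS} shows that the exponent in Theorem~\ref{thm:roomalg} is optimal.

\begin{proposition}\label{prop:hard}
Let $0<\eps<1/2$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm for large rooms is $n^{-1/2+\eps}$-SW, even when $D\le n$.
\end{proposition}

\begin{proof}
Take a graph on $N$ vertices, none of them isolated. Make each edge an item in unit supply, and make each vertex an agent who needs every incident edge. A set of agents can be happy together exactly when it is independent. Observation~\ref{obs:embed} gives a room instance with at most $N^2$ agents. The algorithm would thus approximate maximum independent set within $N^{1-2\eps}$, which is NP-hard \cite{Zuc}.
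\end{proof}

\section{Strategyproof Mechanisms}

\subsection{Impossibility Results}

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$, $\beta\in(0,1]$ and a polynomially bounded, polynomial-time computable supply $B=B(m)\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time mechanism for shared items is $m^{-1+\eps}$-SW and is either
\begin{enumerate}
\item[(a)] $\beta$-strategyproof without money, or
\item[(b)] strategyproof with payments, for private values in $\{1,2\}$.
\end{enumerate}
This holds even on instances with large $m$, $n\le Bm$ and $D\le m^{\kappa}$, where $\kappa$ depends only on $\eps$ and $\beta$.
\end{theorem}

\paragraph{Overview of the Proof.}
We define random lists of needs at levels $0,1,\dots,L$. A level-$0$ agent asks for a few specific items, and many such agents can be served together. A level-$\ell$ agent asks for a vertex cover of a hard hypergraph, whose vertices are represented by groups of items. A mechanism that cannot find small covers can satisfy her only with a large bundle.

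The groups of a hidden small cover look like the items of a level-$(\ell-1)$ agent. Moreover, the large bundle that such an agent receives almost surely satisfies the level-$\ell$ agent. Strategyproofness therefore forces the mechanism to serve level $\ell$ about as often as level $\ell-1$. At level $L$ the bundles are so large that few agents can be served. Hence few are served at level $0$.

\medskip
We use the following theorem of Dinur, Guruswami, Khot and Regev. It is given by Lemmas 4.2 and 4.3 of the arXiv version of \cite{DGKR}, with vertex weights removed by duplication as noted there.

\begin{theorem}[\cite{DGKR}]\label{thm:dgkr}
For every integer $k\ge3$ and every $\delta>0$, it is NP-hard to distinguish $k$-uniform hypergraphs on $N$ vertices that have a vertex cover of size at most $(\frac1{k-1}+\delta)N$ from those in which every vertex cover has size at least $(1-\delta)N$.
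\end{theorem}

\paragraph{Parameters.}
Fix a multiple $K$ of $16$ with $K^\eps\ge512/\beta$. Apply Theorem~\ref{thm:dgkr} with $k=K+2$ and $\delta=1/(K(K+1))$. Taking disjoint copies of the hypergraph $G$, we may assume that $N$ is a sufficiently large multiple of $K$. It is then NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: $G$ has a vertex cover of size exactly $N/K$.
\item \textsc{No}: every vertex cover of $G$ has size at least $N/2$.
\end{itemize}
Set
\[
L=\lceil\log_2N\rceil,\qquad b=KL,\qquad h_\ell=K^\ell Nb\quad(0\le\ell\le L),\qquad m=h_L .
\]
For large $N$ we have $L\ge5$ and $KL\le2^L$. Hence
\begin{equation}\label{eq:sizes}
h_0\le4^L\qquad\text{and}\qquad K^L\le m\le(4K)^L .
\end{equation}
In particular, $m$ is polynomial in $N$.

\paragraph{The Needs.}
Level $\ell$ has a set $X_\ell$ of $h_\ell$ \emph{slots}. A level-$\ell$ \emph{layout} is an injection $\sigma:X_\ell\to[m]$. It determines a list of needs $\varphi_\sigma$.

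At level $0$, let $X_0=[h_0]$. The needs are the singletons $\{\sigma(x)\}$ for $x\in X_0$.

At level $\ell\ge1$, put $w_\ell=16^\ell/4$ and $t_\ell=4(K/16)^\ell$. Let $G_\ell$ consist of $t_\ell$ disjoint copies of $G$, and let
\[
X_\ell=V(G_\ell)\times[b]\times[w_\ell],\qquad\text{so that}\quad |X_\ell|=Nt_\ell bw_\ell=h_\ell .
\]
Each vertex $v$ thus owns $b$ \emph{blocks} of items, $\sigma(\{v\}\times\{j\}\times[w_\ell])$ for $j\in[b]$. All blocks are disjoint. For each edge $e$ of $G_\ell$, and each way of choosing $b/2+1$ blocks from every vertex of $e$, the union of the chosen blocks is a need.

There are at most $t_\ell N^k2^{bk}$ such needs, and $2^b\le(2N)^K\le m^K$. So at every level there are at most $m^\kappa$ needs, with $\kappa=1+k+Kk$. They can be listed in polynomial time.

\begin{definition}
A bundle $S$ is \emph{heavy} for a level-$\ell$ layout $\sigma$ if $|S\cap\sigma(X_\ell)|\ge h_\ell/16^\ell$. For $\ell\ge1$, it \emph{activates} a vertex if it intersects at least $b/2$ of that vertex's blocks.
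\end{definition}

A vertex is not activated exactly when $S$ misses at least $b/2+1$ of its blocks. Thus $S$ misses some need exactly when some edge has no activated vertex. In other words, for $\ell\ge1$,
\begin{equation}\label{eq:cover}
S\text{ satisfies }\varphi_\sigma\iff\text{the activated vertices form a vertex cover of }G_\ell .
\end{equation}

\begin{lemma}\label{lem:light}
If some bundle satisfies $\varphi_\sigma$ and is not heavy for $\sigma$, then $G$ has a vertex cover of size less than $N/2$.
\end{lemma}

\begin{proof}
At level $0$, a satisfying bundle contains $\sigma(X_0)$ and is heavy. So $\ell\ge1$. Let $S$ be the bundle and $A$ the set of activated vertices. Since blocks are disjoint,
\[
|A|\cdot\frac b2\ \le\ |S\cap\sigma(X_\ell)|\ <\ \frac{h_\ell}{16^\ell}\ =\ \frac{Nt_\ell b}4 .
\]
Hence $|A|<Nt_\ell/2$, and some copy of $G$ has fewer than $N/2$ activated vertices. By \eqref{eq:cover}, they cover that copy.
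\end{proof}

The next lemma supplies the misreport. It is used only in the analysis, so the reduction never has to know a small cover.

\begin{lemma}\label{lem:couple}
Suppose $G$ is a \textsc{Yes} instance and $1\le\ell\le L$. There is a random pair $(\sigma',\sigma)$ with the following properties.
\begin{enumerate}
\item[(i)] $\sigma'$ is a uniform level-$(\ell-1)$ layout, and $\sigma$ is a uniform level-$\ell$ layout.
\item[(ii)] For every value of $\sigma'$ and every fixed bundle $S$ that is heavy for $\sigma'$,
\[
\Pr[S\text{ satisfies }\varphi_\sigma\mid\sigma']\ge1-1/m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a cover of size $N/K$ in every copy of $G$, and let $C$ be their union. The vertices of $C$ own the slots $Y=C\times[b]\times[w_\ell]$, and $|Y|=h_\ell/K=h_{\ell-1}$.

Draw $\sigma'$ uniformly and let $H$ be its image. On $Y$, let $\sigma$ be a uniform bijection onto $H$. On $X_\ell\setminus Y$, let it be an independent uniform injection into $[m]\setminus H$. Since $H$ is a uniform subset of $[m]$ of size $|Y|$, the layout $\sigma$ is uniform. This proves (i).

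Fix $\sigma'$ and a heavy bundle $S$. It contains at least a $16^{-(\ell-1)}$ fraction of $H$. Fix $v\in C$ and any $b/2+1$ of its block indices. The union of these blocks is a uniform subset of $H$ of size at least $w_\ell b/2$. It misses $S$ with probability at most
\[
\big(1-16^{-(\ell-1)}\big)^{w_\ell b/2}\le e^{-2b}.
\]
There are at most $m$ choices of $v$ and at most $2^b$ choices of indices. So the probability that some vertex of $C$ is not activated is at most $me^{-b}$. By \eqref{eq:sizes} and $K\ge16$, we have $m^2e^{-b}\le(16K^2e^{-K})^L\le1$. Hence, with probability at least $1-1/m$, all of $C$ is activated. Now (ii) follows from \eqref{eq:cover}.
\end{proof}

\paragraph{The Random Instance.}
There are $n=B(K/4)^L\le Bm$ agents. Independently, each is \emph{small} or \emph{large} with probability $1/2$. A small agent has the needs of a uniform level-$0$ layout, and a large agent those of a uniform level-$L$ layout. In case (b), small agents have value $1$ and large agents have value $2$.

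\begin{lemma}\label{lem:opt}
The random instance has $\E[\OPT]\ge Bm/(4\cdot16^L)$.
\end{lemma}

\begin{proof}
Split the agents into $B$ fixed groups of size $(K/4)^L$. Call an agent \emph{isolated} if she is small and shares no requested item with another small agent of her group. All isolated agents can be served together, since each item is then used at most once per group.

Two independent uniform sets of size $h_0$ intersect with probability at most $h_0^2/m=h_0/K^L\le(4/K)^L$. Each other agent is small with probability $1/2$. By a union bound, a small agent is isolated with probability at least $1/2$. Therefore $\E[\OPT]\ge n/4$, and \eqref{eq:sizes} gives $n\ge Bm/16^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be a mechanism as in the statement. For $0\le\ell\le L$, define \emph{experiment $\ell$} as follows. Draw the random instance and choose a uniformly random agent, the \emph{probe}. Replace her needs by $\varphi_\sigma$ for a fresh uniform level-$\ell$ layout $\sigma$. In case (b), give her value $2$. Run $M$. The experiment \emph{succeeds} if the probe's bundle satisfies $\varphi_\sigma$ and is not heavy for $\sigma$.

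Our algorithm for the gap problem runs each experiment $m$ times and accepts if any run succeeds. This takes polynomial time.\footnote{Uniform choices are made by rejection sampling. The algorithm rejects in the exponentially unlikely event that sampling exceeds a polynomial time limit.} By Lemma~\ref{lem:light}, it never accepts a \textsc{No} instance. We show that on a \textsc{Yes} instance some experiment succeeds with probability at least $1/m$. The algorithm then accepts with probability greater than $1/2$, so $\mathrm{NP}=\mathrm{RP}$.

Suppose instead that $G$ is a \textsc{Yes} instance and every experiment succeeds with probability less than $1/m$. In experiment $\ell$, let $s_\ell$ be the probability that the probe's bundle satisfies $\varphi_\sigma$, and let $q_\ell$ be the probability that it is heavy. Then
\begin{equation}\label{eq:sq}
s_\ell\le q_\ell+1/m .
\end{equation}
Let $s_*$ be the probability that a uniformly random agent of the random instance is happy, given that she is small. The corresponding probability for a large agent is $s_L$.

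\paragraph{Large agents are rarely happy.}
A heavy bundle at level $L$ has at least $m/16^L$ items, and the sizes of all bundles sum to at most $Bm$. The expected number of large agents with heavy bundles is $nq_L/2$, so $q_L\le2\cdot16^LB/n$. Using \eqref{eq:sq} and $1/m\le B/n$, we get
\begin{equation}\label{eq:top}
s_L+\frac{2L}m\ \le\ \big(2\cdot16^L+2L+1\big)\frac Bn\ \le\ 3\cdot16^L\,\frac Bn .
\end{equation}

\paragraph{The misreport.}
Let $\ell\ge1$. Draw $(\sigma',\sigma)$ from Lemma~\ref{lem:couple}, independently of the probe's identity and the other agents' reports. Suppose the probe has true needs $\varphi_\sigma$ but reports $\varphi_{\sigma'}$, keeping value $2$ in case (b). The input to $M$ is then distributed as in experiment $\ell-1$. So her bundle is heavy for $\sigma'$ with probability $q_{\ell-1}$. Conditional on $\sigma'$, this bundle is independent of $\sigma$. Let $d_\ell$ be the probability that it satisfies her true needs. Lemma~\ref{lem:couple} and \eqref{eq:sq} give
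\begin{equation}\label{eq:dev}
d_\ell\ \ge\ q_{\ell-1}-\frac1m\ \ge\ s_{\ell-1}-\frac2m .
\end{equation}
If she reports truthfully, the input is distributed as in experiment $\ell$. We now show that, in both cases,
\begin{equation}\label{eq:chain}
s_*\ \le\ 2\beta^{-L}\Big(s_L+\frac{2L}m\Big).
\end{equation}

\paragraph{Case (a).}
The incentive constraint holds for each value of $(\sigma',\sigma)$, each probe and all reports of the others. Averaging gives $s_\ell\ge\beta d_\ell$. By \eqref{eq:dev}, $s_{\ell-1}\le s_\ell/\beta+2/m$. Iterating gives $s_0\le\beta^{-L}(s_L+2L/m)$. Since $s_*=s_0$, this proves \eqref{eq:chain}.

\paragraph{Case (b).}
Fix an agent and the reports of the others. Only finitely many reports of hers occur in our construction. Subtract the least of their expected payments from all her payments, which does not change her incentives. Her expected payment for each of these reports is now nonnegative. Her truthful expected payoff is also nonnegative, since she could make a report that costs nothing.

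Let $p_\ell$ be the probe's expected payment in experiment $\ell$, and let $U_\ell=2s_\ell-p_\ell$. Averaging the incentive constraints and using \eqref{eq:dev},
\[
U_\ell\ \ge\ 2d_\ell-p_{\ell-1}\ \ge\ U_{\ell-1}-\frac4m .
\]
Let $p_*$ be the expected payment of a uniformly random agent, given that she is small. Her payoff $s_*-p_*$ is nonnegative. The probe of experiment $0$ can report value $1$, so $U_0\ge2s_*-p_*\ge s_*$. Also, $U_L\le2s_L$. Hence $s_*\le2s_L+4L/m$, which implies \eqref{eq:chain}.

\paragraph{Welfare.}
By \eqref{eq:top} and \eqref{eq:chain}, the expected welfare of $M$ on the random instance is at most
\[
\frac n2\,(s_*+2s_L)\ \le\ 6B\,(16/\beta)^L .
\]
On the other hand, $M$ is $m^{-1+\eps}$-SW. By Lemma~\ref{lem:opt}, \eqref{eq:sizes} and the choice of $K$, its expected welfare is at least
\[
\frac{Bm^\eps}{4\cdot16^L}\ \ge\ \frac B4\Big(\frac{K^\eps}{16}\Big)^L\ \ge\ \frac B4\,(32/\beta)^L .
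\]
Together these give $2^L\le24$, which contradicts $L\ge5$.
\end{proof}

\begin{corollary}\label{cor:rooms}
Fix $\eps\in(0,1)$ and $\beta\in(0,1]$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time $\beta$-strategyproof mechanism for large rooms is $n^{-1+\eps}$-SW, even with polynomially many needs. The same holds for strategyproof mechanisms with payments and private values in $\{1,2\}$.
\end{corollary}

\begin{proof}
Apply Observation~\ref{obs:embed} to item instances with $B=1$ and at most $m$ agents. The room instance has at most $2m$ agents. For large $m$, the resulting item mechanism has guarantee at least $(2m)^{-1+\eps}\ge m^{-1+\eps/2}$. Now apply Theorem~\ref{thm:main} with $\eps/2$.
\end{proof}

\begin{remark}\label{rem:money}
Part (b) needs two different values. Suppose every value is known to be $1$. Run any item algorithm, replace each bundle that fails the reported needs by $\varnothing$, and charge $1$ for each remaining bundle. Truthful reporting has payoff $0$ and no report does better. So with $0/1$ utilities, the gap in part (a) is due to the absence of money.
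\end{remark}

\subsection{Strategyproof Mechanisms for Maximum Welfare}

Without the limit on running time, the impossibility disappears. This is the result of \cite{HNR} for $0/1$ utilities. We include a short proof for our two settings.

\begin{proposition}[\cite{HNR}]\label{prop:opt}
Fix an order on the outcomes. The mechanism that returns the first outcome of maximum reported welfare is strategyproof.
\end{proposition}

\begin{proof}
Suppose agent $i$ is unhappy in the truthful outcome $\mu$, but truly happy in the outcome $\mu'$ of a misreport. Let $\SW$ and $\SW'$ denote the reported welfare before and after her misreport. Her contribution cannot fall at $\mu$ and cannot rise at $\mu'$. Hence
\[
\SW'(\mu)\ge\SW(\mu)\ge\SW(\mu')\ge\SW'(\mu')\ge\SW'(\mu).
\]
Both outcomes are thus optimal for both profiles. The fixed order forces $\mu=\mu'$, a contradiction.
\end{proof}

This mechanism escapes the proof of Theorem~\ref{thm:main} at inequality \eqref{eq:sq}. It can find satisfying bundles that are not heavy, and those need not be of any use to an agent one level higher.

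\subsection{Polynomial Time Strategyproof Mechanisms}

Trivial rules match the exponents in Theorem~\ref{thm:main} and Corollary~\ref{cor:rooms}.

\begin{proposition}\label{prop:trivial}
There are deterministic polynomial-time strategyproof mechanisms that are $\frac1n$-SW for large rooms and $\frac1m$-SW for shared items.
\end{proposition}

\begin{proof}
For rooms, put everybody in the first room with the most approvals. This maximizes welfare over the single-room matchings, so the proof of Proposition~\ref{prop:opt} applies. Some agent is happy whenever $\OPT\ge1$, and $\OPT\le n$. For items, ignore the reports and give every item to the first $\min\{B,n\}$ agents. They are all happy, and $\OPT\le\min\{Bm,n\}$.
\end{proof}

With few needs, strategyproof mechanisms do much better. The next result is in the spirit of the greedy mechanisms of \cite{BKV,FKV}.

\begin{theorem}\label{thm:fpt}
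For shared items with $B\ge2\log_2m$, Price Doubling with an exact cover routine is strategyproof and $\frac14$-SW. It runs in time $O^*(2^D)$, which is polynomial when $D=O(\log(nm))$.
\end{theorem}

\begin{proof}
Dynamic programming over subsets of an agent's needs finds her cheapest satisfying bundle in time $O^*(2^D)$. The welfare bound is Theorem~\ref{thm:itemalg} with $\lambda=1$.

Suppose agent $i$ is never served when truthful, and receives a bundle $S$ after a misreport. Until the iteration in which she receives $S$, both runs serve the best of the other agents. They therefore have the same prices at that iteration. If $S$ satisfied her true needs, her cheapest truthful bundle would cost no more than $S$. She would then win this iteration in the truthful run too, a contradiction.
\end{proof}

The randomized Exponential Time Hypothesis (ETH) states that no bounded-error algorithm decides 3SAT on $\nu$ variables in time $2^{o(\nu)}$.

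\begin{corollary}\label{cor:eth}
Assume randomized ETH, and let $\eps$, $\beta$ and $B$ be as in Theorem~\ref{thm:main}. There is $\eta>0$ such that no $\beta$-strategyproof $m^{-1+\eps}$-SW mechanism for shared items runs in time $O^*(2^{D^\eta})$.
\end{corollary}

\begin{proof}
Compose the reduction of Theorem~\ref{thm:dgkr} with ours. This decides 3SAT on $\nu$ variables with polynomially many calls to the mechanism. Each call has polynomial size and $D\le\nu^c$, for a constant $c$. Take $\eta=1/(2c)$.
\end{proof}

\section{Concluding Remarks}

For binary Leontief agents with many needs, strategyproofness alone loses no welfare. With items in logarithmic supply, polynomial time alone loses only a logarithmic factor. Unless $\mathrm{NP}=\mathrm{RP}$, requiring both leaves essentially the trivial guarantee. With large rooms, the same requirement doubles the exponent of the approximation ratio.

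Our proof has two limits. First, it does not decide whether strategyproofness has a computational price for two-person rooms. There the greedy mechanism of \cite{HNR} bounds any such price by a factor of $3$. Second, it concerns direct mechanisms, which do all the computation themselves. The profitable misreport in our proof may be hard to find, and Theorem~\ref{thm:fpt} shows that the polynomial gap for shared items disappears if agents can supply their exactly cheapest bundles. It remains open whether a gap occurs in a natural Leontief domain where cheapest bundles are easy to compute, or where each need lists only a constant number of alternatives.

{\small
\begin{thebibliography}{99}

\bibitem{BKV} P.~Briest, P.~Krysta and B.~V\"ocking. Approximation techniques for utilitarian mechanism design. In \emph{STOC}, 2005.

\bibitem{Chan} P.~Chan, X.~Huang, Z.~Liu, C.~Zhang and S.~Zhang. Assignment and pricing in roommate market. In \emph{AAAI}, 2016.

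\bibitem{Chv} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem{CS} V.~Conitzer and T.~Sandholm. Computational criticisms of the revelation principle. In \emph{EC}, 2004.

\bibitem{DSS} A.~Daniely, M.~Schapira and G.~Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. In \emph{STOC}, 2015. arXiv:1412.6265.

\bibitem{DGKR} I.~Dinur, V.~Guruswami, S.~Khot and O.~Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM Journal on Computing}, 34(5):1129--1146, 2005. arXiv:cs/0304026.

\bibitem{Dob} S.~Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. In \emph{STOC}, 2011. arXiv:1011.1830.

\bibitem{DoV} S.~Dobzinski and J.~Vondr\'ak. The computational complexity of truthfulness in combinatorial auctions. In \emph{EC}, 2012. arXiv:1202.2789.

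\bibitem{DG} S.~Dughmi and A.~Ghosh. Truthful assignment without money. In \emph{EC}, 2010. arXiv:1001.0436.

\bibitem{DuV} S.~Dughmi and J.~Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. In \emph{FOCS}, 2011. arXiv:1109.1055.

\bibitem{ES} Y.~Emek and M.-E.~Shpiro. Barter exchange with bounded trading cycles. arXiv:2410.06683, 2024.

\bibitem{FKV} D.~Fotakis, P.~Krysta and C.~Ventre. Combinatorial auctions without money. arXiv:1310.0177, 2013.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{HNR} H.~Hosseini, S.~Narang and S.~Roy. Strategyproof matching of roommates and rooms. arXiv:2412.13887, 2024.

\bibitem{LOS} D.~Lehmann, L.~I. O'Callaghan and Y.~Shoham. Truth revelation in approximately efficient combinatorial auctions. \emph{Journal of the ACM}, 49(5):577--602, 2002.

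\bibitem{Lov} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics}, 13(4):383--390, 1975.

\bibitem{PSS} C.~Papadimitriou, M.~Schapira and Y.~Singer. On the hardness of being truthful. In \emph{FOCS}, 2008.

\bibitem{PT} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. In \emph{EC}, 2009.

\bibitem{SV} N.~Shah and P.~Verma. Fair division under Boolean valuations: Beyond normalization. arXiv:2608.29497, 2026.

\bibitem{WYY} C.~Wang, D.~Yu and W.~Yu. A $(3/2+\eps)$-approximation for weighted 3-set packing. arXiv:2611.28541, 2026.

\bibitem{Zuc} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}
}

\end{document}
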